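# Convergence of Clipped Acceleration on Convex $(L_0,L_1)$-Smooth Functions with Decaying Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic convex optimization under $(L_0,L_1)$-smoothness with light-tailed noise. Existing dimension-free guarantees, including the worst-case optimal one, charge for the largest curvature in every direction. We give a clipped accelerated method that adapts to an unknown matrix describing how curvature varies across directions. It keeps the optimal statistical term. When the eigenvalues of the matrix decay at any polynomial rate, it improves both the $L_0$ term and the $L_1$ term polynomially, in every dimension. A lower bound for deterministic methods shows that the dependence on the spectrum is nearly tight for exact gradients.

## 1 Introduction

Gradient clipping is commonly analyzed under the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ of Zhang et al. [1]. Gaash, Levy and Carmon [2] studied convex functions of this kind, with $\sigma$-sub-Gaussian noise and a minimizer within distance $R$. They proved that clipped SGD reaches accuracy $\epsilon$ with high probability after $\widetilde O(L_0R^2/\epsilon+(L_1R)^2+\sigma^2R^2/\epsilon^2)$ oracle calls. For failure probability $\delta$, Rudomanov et al. [4] lowered this to

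$$O\Big(1+Q+\frac{\sigma^2R^2}{\epsilon^2}\log\frac e\delta\Big),\qquad Q:=\sqrt{\frac{L_0R^2}{\epsilon}}+L_1R, \tag{1}$$

and showed that (1) is tight in the worst case. Further progress therefore needs a finer description of the objective. We use the following one, where $\|x\|_M^2:=x^\top Mx$.

**Definition 1.** Let $H\succ0$. A convex, twice-differentiable $f$ is *$(L_0,L_1)$-smooth with shape $H$* if $\nabla^2f(x)\preceq(L_0+L_1\|\nabla f(x)\|_{H^{-1}})H$ for all $x$.

The choice $H=I$ gives the usual condition. If $H\preceq I$, then both the usual condition and Definition 1 follow from

$$\nabla^2f(x)\preceq(L_0+L_1\|\nabla f(x)\|)H. \tag{2}$$

**Motivation for tracking the shape.** Hessians in learning problems often have few large eigenvalues [10]. Also, if $\phi$ is convex and $(L_0,L_1)$-smooth and $M$ is invertible, then $\phi(Mx)$ has shape $M^\top M$. The synthetic objective of [2] has this form, with eigenvalues $i^{-2}$. Preconditioning does not by itself exploit such structure: $H$ is unknown, and changing the norm can inflate the noise.

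**Our contribution.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$.

- For every $\lambda>0$, Theorem 1 replaces $Q$ in (1) by $\widetilde O(\sqrt\lambda\,Q)$. The price is an additive term in which each eigenvalue above $\lambda$ enters through its logarithm. The method is not given $H$, $L_0$ or $L_1$.
- For isotropic Gaussian noise or exact gradients, $Q$ is replaced, up to logarithms, by $k_\star:=\#\{k:k\le\sqrt{\lambda_k}\,Q\}$.
- Theorem 2 shows that deterministic methods need $\Omega(k_\star)$ exact gradients even when they know $H$, provided $\epsilon\le\lambda_{k_\star}L_0R^2$.

Under (2) with $\lambda_i\le i^{-\gamma}$, the non-statistical terms compare as follows, up to logarithms and in every dimension.

| | $L_0$ term | $L_1$ term |
|---|---|---|
| Gaash et al. [2] | $L_0R^2/\epsilon$ | $(L_1R)^2$ |
| Rudomanov et al. [4] | $(L_0R^2/\epsilon)^{1/2}$ | $L_1R$ |
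| Here, any light-tailed noise | $(L_0R^2/\epsilon)^{2/(4+\gamma)}$ | $(L_1R)^{4/(4+\gamma)}$ |
| Here, isotropic Gaussian noise | $(L_0R^2/\epsilon)^{1/(2+\gamma)}$ | $(L_1R)^{2/(2+\gamma)}$ |

Our results concern oracle calls. The method computes moments of explicit log-concave densities, and we do not bound that cost. When $H=I$ and $d$ is large, (1) cannot be improved. There our bound exceeds it by a factor $\sqrt{\log(e+L_1R)}$ in the $L_1$ term and by an additive $\log(1/\delta)$.

Section 2 reviews earlier work, Section 3 states the results and outlines their proofs, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Related work

**Convex $(L_0,L_1)$-smooth optimization.** Vankov et al. [5] and Tyurin [6] give accelerated methods for exact gradients. El Bakkali El Kadi et al. [7] extend [2] to standard clipped SGD under heavy tails, and Dvinskikh et al. [8] give an accelerated stochastic method. Rudomanov et al. settle the worst-case complexity with exact [3] and stochastic [4] gradients. None of these dimension-free rates improves when the spectrum decays.

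**Spectrum and geometry.** Conjugate gradients adapt to outlying eigenvalues of a quadratic [11]. Liu et al. [12] obtain spectrum-dependent rates beyond quadratics, using exact gradients and a Lipschitz Hessian. Loginov et al. [13] study smooth problems on a known domain whose geometry differs from that of the smoothness assumption, again with exact oracles.

**Cutting planes.** Rodomanov and Nesterov [14] combine subgradient and ellipsoid steps, and Gladin [15] runs cutting planes in a subspace discovered during the run. For Lipschitz objectives, Marsden et al. [9] obtain $\widetilde O(d+\sigma^2R^2/\epsilon^2)$ calls under isotropic noise and $\widetilde O(d+d\sigma^2R^2/\epsilon^2)$ under bounded variance. Our bound does not involve $d$.

**Techniques we borrow.** Double sampling, and the choice of threshold from the budget rather than from $L_1$, follow [2]. Reducing an accelerated method's weight after a probing sample follows [4]. Lemma 1 combines inequalities from [5]; the use of the one at the minimizer to shorten the initial phase is due to [3]. Look-ahead steps come from accelerated extragradient methods [16]. Exponential weights with a constrained mean appear in [17]. Contracting along gradient differences goes back to Shor's $r$-algorithm [18]. That a cut must be accurate mainly in the direction of the minimizer was observed in [9].

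## 3 Analysis

**Notation.** We write $\Delta(x):=f(x)-f(x^\star)$ and $\ell:=\log(e/\delta)$. The effective dimension at level $\lambda$ is

$$d_{\rm eff}(\lambda):=\sum_{i:\lambda_i>\lambda}\log\frac{\lambda_i}{\lambda}.$$

**Problem setting.** We minimize $f:\mathbb R^d\to\mathbb R$ using an oracle $\mathcal G$ that draws fresh randomness at each call.

**Assumption 1.** The function $f$ is convex and differentiable, and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.

**Assumption 2.** There are $L_0,L_1>0$ and $H\succ0$ such that, with $\omega(r):=(e^{L_1r}-1-L_1r)/L_1^2$,

$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\big(L_0+L_1\|\nabla f(x)\|_{H^{-1}}\big)\,\omega(\|u\|_H)\quad\text{for all }x,u.$$

**Assumption 3.** For all $x,u$, the noise $\xi=\mathcal G(x)-\nabla f(x)$ satisfies

$$\mathbb E\xi=0,\qquad \mathbb Ee^{\|\xi\|^2/\sigma^2}\le e,\qquad \mathbb Ee^{\langle\xi,u\rangle}\le e^{\sigma_*^2\|u\|^2/2}.$$

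**Notes on our assumptions.** Definition 1 implies Assumption 2, by integrating the gradient bound [3, Lemma A.1(b)] for $f(H^{-1/2}\,\cdot)$. The first two conditions of Assumption 3 imply the third with $\sigma_*=2\sigma$, so we take $\sigma_*\le2\sigma$. Every problem covered by [2] is therefore covered here. For isotropic Gaussian noise one may take $\sigma_*^2=\sigma^2/d$.

**Algorithm.** The method takes an integer budget $N$ and a parameter $D\ge1$. We translate and rescale the variable so that $x_0=0$ and $R=\sqrt D$. This preserves $H$, $L_0R^2$, $L_1R$, $\sigma R$ and $\sigma_*R$. Set

$$s=\sqrt{\frac DN},\quad \bar A=\frac{500D}{\epsilon},\quad \Lambda=1+\log(N+1),\quad m=\Big\lfloor\frac{N}{6\cdot10^6\,\ell D}\Big\rfloor,\quad w=6000\,ms^2.$$

The weight schedule is $a(0)=\bar Ae^{-N}$ and, for $0<A<\bar A$,

$$a(A)=\max\Big\{\bar Ae^{-N},\ \frac AN\min\big\{(1+z)\Lambda,\ e^{z/4}\big\}\Big\},\qquad z=\log\frac{\bar A}{A}.$$

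**Algorithm 1 (clipped acceleration with random cuts).** Start from $x=0$, $A=0$ and the density $p=\mathcal N(0,I)$. While $A<\bar A$, repeat the following steps. Then return $x$.

1. Let $v$ and $\Sigma$ be the mean and covariance of $p$. Put $a=a(A)$, $\rho=a/(A+a)$ and $c=s/a$.
2. *Probe.* Put $y=x+\rho(v-x)$, draw $\tilde g\gets\mathcal G(y)$, and let $\hat g=\tilde g/\max\{c,\|\tilde g\|_\Sigma\}$.
3. *Look ahead.* Put $v'=v-100s\,\Sigma\hat g$ and $y'=x+\rho(v'-x)$, and draw $\tilde g'\gets\mathcal G(y')$.
4. *Clip.* Put $\beta=1/\max\{c,\|\tilde g\|_\Sigma,\|\tilde g'\|_\Sigma\}$ and $\alpha=c\beta$. Let $g$ be the average of one fresh sample at $y$ and one at $y'$.
5. *Cut.* Draw $b\sim\mathrm{Bernoulli}(1/m)$. If $b=1$, let $h$ be the average of $m$ fresh copies of $\mathcal G(y')-\mathcal G(y)$, and put $\hat h=\beta h/\max\{1,\|\beta h\|_\Sigma\}$.
6. *Reweight.* Let $p'(u)\propto p(u)\exp\big(-s\beta\langle g,u-v\rangle-bw|\langle\hat h,u-y\rangle|\big)$.
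7. *Project.* Let $\vartheta$ minimize $J(\vartheta)=\log\mathbb E_{p'}e^{-\langle\vartheta,u\rangle}+R\|\vartheta\|$, and let $p_+(u)\propto p'(u)e^{-\langle\vartheta,u\rangle}$.
8. *Average.* Put $A_+=A+\alpha a/2$ and
$$x_+=\frac{(1-\alpha)Ax+\alpha(A+a/2)(y+y')/2}{A_+}.$$
Replace $(x,A,p)$ by $(x_+,A_+,p_+)$.

An iteration is *clipped* if $\alpha<1$.

### 3.1 Clipped acceleration

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose Assumptions 1–3 hold, and let $\epsilon,\lambda>0$ and $\delta\in(0,1)$. If $D\ge1+d_{\rm eff}(\lambda)$ and

$$N\ge C\left[\sqrt{\frac{\lambda L_0R^2}{\epsilon}}+L_1R\sqrt{\lambda\log(eN)}+\frac{(\sigma^2+\sigma_*^2\ell)R^2}{\epsilon^2}+D\Big(\ell+\frac{\sigma_*R\sqrt\ell}{\epsilon}\Big)\right], \tag{3}$$

then with probability at least $1-\delta$, Algorithm 1 stops within $300N$ oracle calls and its output satisfies $\Delta(x)\le\epsilon$.

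The level $\lambda$ appears only in the analysis. Given $N$, one can take the largest $D$ allowed by the last term of (3). Up to a constant factor, the run then adapts to the best $(H,L_0,L_1,\lambda)$.

**Corollary 1.** Let $T_{\rm stat}=\sigma^2R^2\ell/\epsilon^2$. The following numbers of oracle calls suffice.

(a) If $k_\star\sigma_*^2\le\sigma^2$, then $O(T_{\rm stat})+\widetilde O(1+k_\star)$. This covers exact gradients and isotropic Gaussian noise.

(b) If $\lambda_i\le i^{-\gamma}$ for a fixed $\gamma>0$, then $O(T_{\rm stat})+\widetilde O(1+Q^{4/(4+\gamma)})$, for any noise obeying Assumption 3. In this case also $k_\star\le Q^{2/(2+\gamma)}$.

**Proof sketch of Theorem 1.** Scale $H$ so that $\lambda=1$. Let $q=\mathcal N(x^\star,S)$, where $S$ has the eigenvectors of $H$ and eigenvalues $\min\{1,1/\lambda_i\}$. We track the nonnegative potential

$$\Psi=A\,\Delta(x)+\mathrm{KL}(q\|p),$$

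whose initial value is at most $D$. The argument rests on two claims.

**Claim 1.** At most $17N$ iterations are unclipped.

**Claim 2.** Let $\theta=\ell/D$, and let $\iota\in\{0,1\}$ indicate that the current iteration is clipped. If $\Psi\le427D$, then conditionally on the past,

$$\mathbb E\exp\Big(\theta\big[\Psi_+-\Psi+25s^2(2\iota-1)\big]\Big)\le1.$$

Since $s^2N=D$, these claims keep $\Psi=O(D)$ and limit the clipped iterations to $O(N)$. At termination $A\ge\bar A$, so $\Delta(x)\le\epsilon$.

**Proof sketch of Claim 2.** Consider a clipped iteration. If the gradients at $y$ and $y'$ are close in the $\Sigma$-norm, the look-ahead step lowers $\Psi$. If they are far apart, a cut along their difference contracts $p$.

The cut costs little under $q$, because smoothness controls the same difference in the $H^{-1}$-norm. This control involves the local curvature, which may be exponentially large. We charge that curvature to $\langle\nabla f(y),y-x^\star\rangle$, half of which step 8 leaves unspent.

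A cut needs $2m$ samples but occurs with probability $1/m$, so cuts change the total cost only by a constant factor.

### 3.2 A lower bound

**Theorem 2.** Fix $H\succ0$ and $k\le d$ with $\epsilon\le\lambda_kL_0R^2$. Suppose a deterministic method knows $H$, receives exact values and gradients, and reaches accuracy $\epsilon$ within $T$ calls for every $f$ satisfying Assumptions 1 and 2. Then

$$T+2\ge\min\Big\{\frac k2,\ \frac{\sqrt{\lambda_k}\,Q}{75}\Big\}.$$

With exact gradients, the proof of Theorem 1 also permits $m=1$, which makes Algorithm 1 deterministic. Taking $k=k_\star$ then shows that it is optimal among such methods, up to logarithms, whenever $\epsilon\le\lambda_{k_\star}L_0R^2$. The proof compresses the lower bound of [3] into the top $k$ eigendirections.

## 4 Conclusion

The worst-case complexity (1) can be improved polynomially when curvature decays across directions, without knowing those directions and without enlarging the statistical term. Three questions remain: whether Theorem 2 extends to randomized methods, whether the last term of (3) is tight, and whether a cheap approximation of $p$ retains the guarantee.

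## Appendix A. A lemma for $(L_0,L_1)$-smooth functions

For points $y,y'$, write $\nabla=\nabla f(y)$, $\nabla'=\nabla f(y')$, $G=\langle\nabla,y-x^\star\rangle$ and $G'=\langle\nabla',y'-x^\star\rangle$. Convexity gives $G\ge\Delta(y)\ge0$ and $G'\ge\Delta(y')\ge0$.

**Lemma 1.** Under Assumptions 1 and 2, for every $\tau>0$,

$$\|\nabla'-\nabla\|_{H^{-1}}^2\le4\Big(L_0e^\tau+\frac{L_1^2(G+G')}{\tau}\Big)\langle\nabla'-\nabla,y'-y\rangle.$$

*Proof.* Let $L=L_0+L_1(\|\nabla\|_{H^{-1}}+\|\nabla'\|_{H^{-1}})$. If $\|u\|_H=r\le1/L_1$, then $\omega(r)\le r^2$, and so

$$f(y)+\langle\nabla,y'+u-y\rangle\le f(y'+u)\le f(y')+\langle\nabla',u\rangle+Lr^2.$$

Use $f(y')-f(y)\le\langle\nabla',y'-y\rangle$ and optimize the direction of $u$ to get

$$r\|\nabla'-\nabla\|_{H^{-1}}-Lr^2\le\langle\nabla'-\nabla,y'-y\rangle.$$

The choice $r=\|\nabla'-\nabla\|_{H^{-1}}/(2L)\le1/L_1$ yields $\|\nabla'-\nabla\|^2_{H^{-1}}\le4L\langle\nabla'-\nabla,y'-y\rangle$.

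To bound $L$, take $\|u\|_H=\tau/L_1$. Then

$$f(y)+\langle\nabla,x^\star+u-y\rangle\le f(x^\star+u)\le f(x^\star)+L_0\omega(\tau/L_1).$$

Hence $\tau L_1\|\nabla\|_{H^{-1}}\le L_1^2G+L_0(e^\tau-1-\tau)$, and likewise for $\nabla'$. Comparing power series shows $1+2(e^\tau-1-\tau)/\tau\le e^\tau$, so $L\le L_0e^\tau+L_1^2(G+G')/\tau$. ∎

## Appendix B. Lemmas on probability

Every density in Algorithm 1 is proportional to $e^{-\|u\|^2/2-V(u)}$ with $V$ convex and Lipschitz. We use two known facts.

- Such a density has covariance at most $I$, and its marginals are log-concave [19].
- A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|X|>t)\le e^{1-t}$ [20, Section 5].

**Lemma 2.** Let $p$ be such a density, with mean $v$ and covariance $\Sigma$. Let $X=\langle g,u-v\rangle$ for $u\sim p$. Then $\log\mathbb Ee^X\le\|g\|^2/2$. If $\|g\|_\Sigma\le1$, then also:

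(a) $\log\mathbb Ee^{tX}\le6t^2$ for $|t|\le1/2$;

(b) $\log\mathbb Ee^{|X|/2}\le3/2$;

(c) $\log\mathbb Ee^{-t|X+r|}\le-t\|g\|_\Sigma/10$ for $t\in[0,1]$ and $r\in\mathbb R$.

*Proof.* The second derivative of $t\mapsto\log\mathbb Ee^{tX}$ is the variance of $X$ under a linear tilt of $p$, which is at most $\|g\|^2$. This proves the first statement.

The tail bound gives $\mathbb E|X|^j\le e\,j!$. Expanding the exponential gives $\mathbb Ee^{tX}\le1+2et^2$ and $\mathbb Ee^{|X|/2}\le1+e$, proving (a) and (b).

By the density bound, $|X+r|\ge\|g\|_\Sigma/4$ with probability at least $1/2$. Since $1-e^{-x}\ge4x/5$ on $[0,1/4]$, (c) follows. ∎

Fix a nondegenerate Gaussian $q$ with mean $x^\star$. If $p'\propto pe^{-\varphi}$, then

$$\mathrm{KL}(q\|p')-\mathrm{KL}(q\|p)=\mathbb E_q\varphi+\log\mathbb E_pe^{-\varphi}. \tag{4}$$

**Lemma 3.** In step 7, the mean of $p_+$ has norm at most $R$, and $\mathrm{KL}(q\|p_+)\le\mathrm{KL}(q\|p')$.

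*Proof.* The function $J$ is convex, and it is coercive because $p'$ has full support. At its minimizer, the mean of $p_+$ lies in $R\,\partial\|\vartheta\|$, so has norm at most $R$. By (4), the divergence changes by $\langle\vartheta,x^\star\rangle+\log\mathbb E_{p'}e^{-\langle\vartheta,u\rangle}\le J(\vartheta)\le J(0)=0$. ∎

**Lemma 4.** Let $\|\hat h\|_\Sigma\le1$ and $0<w\le1/6$, and define

$$Z=\mathbb E_q|\langle\hat h,u-y\rangle|+\frac1{3w}\log\mathbb E_pe^{-3w|\langle\hat h,u-y\rangle|}.$$

Then $Z\le\mathbb E_q|\langle\hat h,u-y\rangle|-\|\hat h\|_\Sigma/10$ and $Z\le2\,\mathrm{KL}(q\|p)+6$.

*Proof.* The first bound is Lemma 2(c). For the second, let $X=\langle\hat h,u-v\rangle$. The quantity $|\langle\hat h,u-y\rangle|$ differs from the constant $|\langle\hat h,v-y\rangle|$ by at most $|X|$. Therefore

$$Z\le\mathbb E_q|X|+\frac1{3w}\log\mathbb E_pe^{3w|X|}.$$

The Donsker–Varadhan inequality and Lemma 2(b) bound the first term by $2\,\mathrm{KL}(q\|p)+3$. Jensen's inequality and Lemma 2(b) bound the second by $3$. ∎

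## Appendix C. Lemmas for proving Theorem 1

Replacing $(H,L_0,L_1)$ by $(H/\lambda,\lambda L_0,\sqrt\lambda L_1)$ preserves Assumption 2, so we assume $\lambda=1$. Define $q$, $S$ and $\Psi$ as in Section 3.1. Then $S\preceq I$ and $S\preceq H^{-1}$, and the initial potential is

$$\Psi_0=\tfrac12\big(\|x^\star\|^2+\operatorname{tr}S-d+\log\det S^{-1}\big)\le\tfrac12\big(D+d_{\rm eff}(1)\big)\le D.$$

Put $\eta=10^{-5}$, and note that $w\le1/(1000\ell)$.

**Lemma 5.** If $C$ is large enough, then $m\ge1$, $100s\le\eta$ and $\ell\le N$. Moreover, at every iteration

$$\max\big\{\sigma,\ \sigma_*\sqrt\ell,\ 5\sigma_*R/\sqrt m\big\}\le\eta c, \tag{5}$$

and there is $\tau>0$ such that

$$100\rho aL_0e^\tau\le\eta^2,\qquad100\rho s^2L_1^2/\tau\le\eta^2. \tag{6}$$

*Proof.* The first assertions follow from $N\ge CD\ell$.

The schedule satisfies $a\le\bar A/N$, so $c\ge\epsilon\sqrt N/(500R)$. Also $m\ge N/(12\cdot10^6\ell D)$ and $R^2=D$. Thus the last two terms of (3) give (5).

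For (6), we first find $\tau$ with

$$\rho ae^\tau\le3\bar A/N^2,\qquad\rho/\tau\le2\Lambda/N.$$

If $a=\bar Ae^{-N}$, take $\tau=N/2$ and use $\rho\le1$ and $N^2e^{-N/2}\le3$. Otherwise take $\tau=(1+z)/2$. Then $\rho\le a/A\le2\tau\Lambda/N$, and

$$\rho ae^\tau\le A(a/A)^2e^\tau\le\bar Ae^{-z}e^{z/2}e^{(1+z)/2}/N^2\le3\bar A/N^2.$$

Since $\bar A=500R^2/\epsilon$ and $s^2=R^2/N$, the first two terms of (3) now give (6). ∎

**Proof of Claim 1.** After the first unclipped iteration, $A\ge\bar Ae^{-N}/2$, so $z\le N+1$. Fix $i\in\{0,\dots,N\}$ and let $r_i=\min\{(1+i)\Lambda,e^{i/4}\}/N$.

An unclipped iteration starting with $z\in(i,i+1]$ lowers $z$ by at least $\log(1+r_i/2)\ge r_i/(2+r_i)$. As $z$ never increases, there are at most $2+2/r_i$ such iterations. The total is at most

$$1+2(N+1)+2N\sum_{i=0}^N\Big(\frac1{(1+i)\Lambda}+e^{-i/4}\Big)\le17N.\qquad∎$$

**Proof of Claim 2.** By Lemma 3, $\|v\|\le R$. Since $\Sigma\preceq I$ and $\|\hat g\|_\Sigma\le1$, we have $\|v'-v\|\le100s\le R$. By induction, $x$, $y$ and $y'$ have norm at most $2R$.

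Let $\mathbb E'$ denote expectation given the past and the probes $\tilde g,\tilde g'$. Define

$$\chi=\frac{\|\tilde g-\nabla\|+\|\tilde g'-\nabla'\|}{c},\qquad\nu=\beta\|\tilde g'-\tilde g\|_\Sigma\le2,\qquad\Gamma=\beta(G+G').$$

We repeatedly use $\beta\le1/c$, $\alpha a=s\beta$ and $\|\cdot\|_\Sigma\le\|\cdot\|$.

*Step 1: the objective.* Convexity and the identity $A(y-x)=a(v-y)$ give

$$A\Delta(y)\le A\Delta(x)+a\langle\nabla,v-x^\star\rangle-aG.$$

Adding $\frac a2\Delta(y)\le\frac a2G$ yields

$$(A+\tfrac a2)\Delta(y)\le A\Delta(x)+a\langle\nabla,v-x^\star\rangle-\tfrac a2G.$$

The same holds for $y',v',\nabla',G'$. Applying Jensen's inequality to step 8,

$$A_+\Delta(x_+)-A\Delta(x)\le s\beta\Big\langle\frac{\nabla+\nabla'}2,v-x^\star\Big\rangle-50s^2\beta\langle\nabla',\Sigma\hat g\rangle-\frac{s\Gamma}4. \tag{7}$$

In a clipped iteration, $\beta\|\tilde g\|_\Sigma\ge1-\nu$. Using $t^2\ge2t-1$ in that case and $t^2\ge0$ otherwise,

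$$\beta\langle\nabla',\Sigma\hat g\rangle\ge\beta\langle\tilde g,\Sigma\hat g\rangle-\nu-\chi\ge(\beta\|\tilde g\|_\Sigma)^2-\nu-\chi\ge\iota-3\nu-\chi. \tag{8}$$

*Step 2: the divergence.* Let $\bar g=(\tilde g+\tilde g')/2$ and $\xi=g-(\nabla+\nabla')/2$. Then $\beta\|\bar g\|_\Sigma\le1$ and $\beta\|g-\bar g\|\le\|\xi\|/c+\chi/2$.

Split the exponent in step 6 into the part with $\bar g$, the part with $g-\bar g$, and the cut. Apply Hölder's inequality with three equal exponents. By Lemma 2, the first two parts contribute at most $18s^2$ and $\frac32s^2\beta^2\|g-\bar g\|^2$ to the logarithm in (4). With $Z$ as in Lemma 4, Lemma 3 gives

$$\mathrm{KL}(q\|p_+)-\mathrm{KL}(q\|p)\le-s\beta\langle g,v-x^\star\rangle+s^2\Big(18+\chi^2+\frac{3\|\xi\|^2}{c^2}\Big)+bwZ.$$

Let $W=-s\beta\langle\xi,v-x^\star\rangle+3s^2\|\xi\|^2/c^2$. Adding (7) and using (8),

$$\Psi_+-\Psi\le s^2\big(18-50\iota+150\nu+50\chi+\chi^2\big)-\frac{s\Gamma}4+W+bwZ. \tag{9}$$

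*Step 3: the term $W$.* The vector $\xi$ averages two independent noise vectors. Hence $\mathbb E'e^{\langle\xi,u\rangle}\le e^{\sigma_*^2\|u\|^2/4}$, and $\mathbb E'e^{t\|\xi\|^2/\sigma^2}\le e^t$ for $t\in[0,1]$. Also $\|v-x^\star\|^2\le4D$ and $\theta s^2=\ell/N\le1$. By Cauchy–Schwarz and (5),

$$\log\mathbb E'e^{\theta W}\le\theta s^2\,\frac{2\ell\sigma_*^2+3\sigma^2}{c^2}\le\theta s^2. \tag{10}$$

*Step 4: the cost and gain of a cut.* For the analysis, regard $h$ as drawn regardless of $b$. Let $\zeta=h-(\nabla'-\nabla)$. By (5),

$$\mathbb E'\|\zeta\|\le2\eta c,\qquad\mathbb E'|\langle\zeta,x^\star-y\rangle|\le3R\sigma_*\sqrt{2/m}\le\eta c.$$

The cost of the cut under $q$ satisfies

$$\mathbb E_q|\langle\hat h,u-y\rangle|\le P:=\beta|\langle h,x^\star-y\rangle|+\beta\|h\|_S.$$

We have $\langle\nabla'-\nabla,x^\star-y\rangle=G-G'+\langle\nabla',y'-y\rangle$ and $y'-y=-100\rho s\Sigma\hat g$. Therefore

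$$\beta|\langle\nabla'-\nabla,x^\star-y\rangle|\le\Gamma+\eta(1+\chi).$$

Likewise, $\beta\langle\nabla'-\nabla,y'-y\rangle\le100\rho s(2+\chi)$. Lemma 1, the bound $s\beta\le a$ and (6) then give

$$\beta\|\nabla'-\nabla\|_S\le2\eta\sqrt{(1+\Gamma/s)(2+\chi)}\le\eta(3+\chi+\Gamma/s).$$

Adding the noise terms and using $\Gamma\le\eta\Gamma/s$,

$$\mathbb E'P\le\eta(7+2\chi+2\Gamma/s). \tag{11}$$

For the gain, $\|\hat h\|_\Sigma=\min\{1,\beta\|h\|_\Sigma\}\ge\min\{1,\nu\}-\chi-\|\zeta\|/c$. Hence

$$\mathbb E'\|\hat h\|_\Sigma\ge\nu/2-\chi-2\eta. \tag{12}$$

*Step 5: the exponential moment of a cut.* Since $\mathrm{KL}(q\|p)\le\Psi\le427D$, Lemma 4 gives

$$\theta wZ\le Y:=\theta w\min\big\{P-\|\hat h\|_\Sigma/10,\ 860D\big\}.$$

As $\theta w\le1/(1000D)$, we have $|Y|\le1$. Consequently,

$$e^Y-1\le\max\{2Y,Y/2\}\le\theta w\big(2P-\|\hat h\|_\Sigma/20\big).$$

Recall that $\mathbb P(b=1)=1/m$ and $w/m=6000s^2$. By (11) and (12),

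$$\begin{aligned}\log\mathbb E'e^{\theta bwZ}&\le6000\,\theta s^2\Big(\frac{4\eta\Gamma}s+15\eta+\frac\chi{10}-\frac\nu{40}\Big)\\&\le\theta\Big[\frac{s\Gamma}4+s^2(1+600\chi-150\nu)\Big].\end{aligned} \tag{13}$$

*Step 6: combining the bounds.* Under $\mathbb E'$, the variables $W$ and $bwZ$ are independent. When we combine (9), (10) and (13), the terms in $\Gamma$ and $\nu$ cancel:

$$\log\mathbb E'e^{\theta(\Psi_+-\Psi+50s^2\iota)}\le\theta s^2(20+650\chi+\chi^2).$$

Put $\bar\chi=c\chi/(2\sigma)$, with $\bar\chi=0$ for exact gradients. By (5), $\chi\le2\eta\bar\chi$, so $650\chi+\chi^2\le1+\bar\chi^2$. Assumption 3 and convexity give $\mathbb Ee^{\bar\chi^2}\le e$. Averaging over the probes and using $\theta s^2\le1$,

$$\mathbb Ee^{\theta(\Psi_+-\Psi+50s^2\iota)}\le e^{22\theta s^2}\le e^{25\theta s^2}.\qquad∎$$

## Appendix D. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $n_1(t)$ and $n_2(t)$ count the clipped and unclipped iterations among the first $t$. Stop the process

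$$\exp\Big(\theta\big[\Psi_t+25s^2(n_1(t)-n_2(t))\big]\Big)$$

when the algorithm terminates or when $\Psi_t$ first exceeds $427D$. By Claim 2, the stopped process is a nonnegative supermartingale.

By Ville's inequality and Claim 1, with probability at least $1-e^{-\ell}$,

$$\Psi_t+25s^2n_1(t)\le\Psi_0+\ell/\theta+25s^2\cdot17N\le427D$$

for all $t$ up to and including the stopping time. On this event, $\Psi_t$ never exceeds $427D$ and $n_1(t)\le18N$. So the algorithm terminates within $35N$ iterations, and its output satisfies $\Delta(x)\le427D/\bar A\le\epsilon$.

Let $K$ be the number of cuts in the first $35N$ iterations. Then $\mathbb Ee^K\le e^{61N/m}$, so $K\le61N/m+\ell$ with probability at least $1-e^{-\ell}$. On both events, the number of oracle calls is at most

$$140N+2mK\le262N+2m\ell\le300N.$$

The total failure probability is at most $2e^{-\ell}\le\delta$. ∎

**Proof of Corollary 1.** The mixed term of (3) satisfies

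$$D\sigma_*R\sqrt\ell/\epsilon\le D^2\sigma_*^2/\sigma^2+T_{\rm stat},$$

and it vanishes for exact gradients.

(a) Take $\lambda=(k_\star+1)^2/Q^2$. Then $\sqrt\lambda\,Q=k_\star+1$, and at most $k_\star$ eigenvalues exceed $\lambda$. So $D=1+k_\star\log(1+\lambda_1Q^2)$ is admissible. The hypothesis gives $D^2\sigma_*^2/\sigma^2=\widetilde O(1+k_\star)$.

(b) Take $\lambda=k^{-\gamma}$ for an integer $k\ge1$. Then $d_{\rm eff}(\lambda)\le\gamma\sum_{i\le k}\log(k/i)\le\gamma k$, and the cost is $O(T_{\rm stat})+\widetilde O(Qk^{-\gamma/2}+k^2)$. Choose $k=\lceil Q^{2/(4+\gamma)}\rceil$. The bound on $k_\star$ follows from its definition. ∎

## Appendix E. Proof of Theorem 2

Let $x_0=0$. Call a convex differentiable function *standard* if it satisfies Assumption 2 with the identity shape and has a minimizer of norm at most $R':=\sqrt{\lambda_k}R$.

We use the following consequence of [3, Theorem 4.10 and Lemma A.1(b)]. Let $\epsilon\le L_0R'^2$. If, in every dimension, some method reaches accuracy $\epsilon$ on all standard functions with $T'$ value-and-gradient calls, then

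$$1+T'\ge\tfrac1{75}\Big(\sqrt{L_0R'^2/\epsilon}+L_1R'\Big)=\tfrac1{75}\sqrt{\lambda_k}\,Q. \tag{14}$$

We may assume $2(T+1)\le k$, since otherwise the theorem is immediate. It then suffices to construct such a method with $T'=T+1$.

**A method on $\mathbb R^k$.** Let $M$ have rows $\sqrt{\lambda_i}\,e_i^\top$ for $i\le k$, where the $e_i$ are orthonormal eigenvectors of $H$. Then $\|Mu\|\le\|u\|_H$ and $\|M^\top g\|_{H^{-1}}=\|g\|$. Moreover, each $z$ has a preimage under $M$ of norm at most $\|z\|/\sqrt{\lambda_k}$.

So if $\phi$ is standard on $\mathbb R^k$, then $\phi(Mx)$ satisfies Assumptions 1 and 2. The assumed method thus yields a deterministic $T$-call method $\mathcal A$ for standard functions on $\mathbb R^k$. We treat its output as one more query.

**A method in any dimension.** Let $F$ be standard on $\mathbb R^n$. Adding unused coordinates if needed, assume $n\ge k$. Run $\mathcal A$ while building a linear isometry $U$ from a growing subspace of $\mathbb R^k$ into $\mathbb R^n$. At each query $z$:

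1. Extend $U$ so that its domain contains $z$, and query $F$ at $Uz$.
2. Extend $U$ so that its range contains $\nabla F(Uz)$.
3. Return $F(Uz)$ and $U^{-1}\nabla F(Uz)$.

This uses at most $2(T+1)\le k$ dimensions. Afterwards, extend $U$ to all of $\mathbb R^k$ and define

$$\phi(z)=\inf\{F(x):U^\top x=z\}.$$

The function $\phi$ is convex and is minimized at $U^\top x^\star$, with value $\min F$. At each query $z$, the gradient $\nabla F(Uz)$ lies in the range of $U$. Convexity then shows that $\phi(z)=F(Uz)$ and that the returned vector is a subgradient of $\phi$.

**The function $\phi$ is standard.** Fix any $z$. Ekeland's variational principle gives points $x_j$ with $U^\top x_j=z$, $F(x_j)\to\phi(z)$ and $(I-UU^\top)\nabla F(x_j)\to0$. Applying Assumption 2 to a step of length $1/(2L_1)$ against the gradient gives

$$\|\nabla F(x_j)\|\le4L_1\big(F(x_j)-\min F\big)+L_0/L_1.$$

So along a subsequence, $\nabla F(x_j)\to Ug$ for some $g$. Apply Assumption 2 at $x_j$ with displacement $Uu$ and pass to the limit:

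$$\phi(z+u)\le\phi(z)+\langle g,u\rangle+(L_0+L_1\|g\|)\,\omega(\|u\|).$$

A convex function with this upper bound is differentiable at $z$, with gradient $g$. Hence $\phi$ is standard.

The simulated run is therefore a run of $\mathcal A$ on $\phi$. Its output $z$ satisfies $F(Uz)=\phi(z)\le\min F+\epsilon$, and (14) completes the proof. ∎
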